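\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ub}{\bar u}
\newcommand{\ut}{\tilde u}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title{Sharp Excitation Thresholds for\\ Partially Observed Bilinear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

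\begin{document}
\maketitle

\begin{abstract}
We study how the input distribution affects the number of samples needed to learn a partially observed bilinear dynamical system (BLDS) from one trajectory. With $p$ inputs and history length $L$, there are about $(p+1)^L$ Markov-like parameters. Existing persistence of excitation guarantees ask for $(3\vee\gamma)^L$ times as many samples, where $\gamma$ is the hypercontractivity constant of the input. We determine the exact exponential rate for every i.i.d.\ zero-mean isotropic input with a finite moment of order above two. Excitation sets in at $e^{L\Gamma}$ samples, where $\Gamma$ is the top eigenvalue of $\E[\ub\ub^\top\log\|\ub\|^2]$ and $\ub=(1,u)$. At lower rates the smallest eigenvalue of the sample covariance is exponentially small, and we also find its limit inside the critical window. Every input of non-constant norm costs an exponential factor in $L$, both for least squares on any system and for any estimator on some finite-memory system. For Gaussian inputs, we find the exact rate at which least squares reaches its asymptotic variance, and show that learning finite-memory systems takes $(p+\frac54+O(1/p))^L$ samples.
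\end{abstract}

\section{Introduction}

In a bilinear dynamical system (BLDS), the state transition matrix depends affinely on the input. A non-asymptotic theory of learning such systems has emerged recently, first with observed states \cite{SOO} and then with hidden states \cite{SJFD}. In the second setting, Sattar, Jedra, Fazel and Dean \cite{SJFD} regress the output on Kronecker products of the last $L$ inputs. With $p$ inputs, this regression has $d\approx(p+1)^L$ coefficients per output, called \emph{Markov-like parameters}. Their analysis rests on a persistence of excitation theorem: if the inputs are hypercontractive with constant $\gamma$, then the sample covariance is bounded below after about $((3\vee\gamma)(p+1))^L$ samples. Only the factor $(p+1)^L$ is forced by the dimension. They also observe in simulations that spherical inputs give smaller errors than Gaussian inputs, and suggest $\gamma$ as the reason. The later tutorial \cite{tutorial} gives the sharper error rate $\tilde O(\sqrt{d/T})$ for a trajectory of length $T$, and still derives excitation from hypercontractivity. We know of no lower bound for this problem that distinguishes between input distributions.

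The problem is related to the smallest eigenvalue of heavy-tailed sample covariance matrices, for which moment and small-ball conditions give sufficient sample sizes \cite{KM,Oliveira,Yaskov}. Excitation of Kronecker features was studied earlier for Volterra filters \cite{NV}. In polynomial least squares, the standard sufficient sample size is the largest squared norm of the covariate, up to a logarithm \cite{CDL}, with a truncation when the covariate is unbounded \cite{HD}. Necessity is known for Jacobi measures \cite{XZ}, while the Gaussian case is much less understood \cite{Adcock}. For independent Kronecker products, \cite{CEMT} gives subspace injection bounds that are exponential in the number of factors and sensitive to their distribution. The bulk spectrum is studied in \cite{CYY} when the number of factors is proportional to their dimension. That work leaves aside the regime arising here, with many factors of fixed dimension. In this paper, we answer the following question:
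\begin{center}
\emph{How many samples does a given input distribution need to excite a partially observed BLDS?}
\end{center}
The harder half is the lower bound. The poorly excited direction has to be built from the data, and the covariates from which it is built share almost all their inputs with their neighbours.

\medskip
\noindent{\bf Contributions:} We show how far the guarantees of \cite{SJFD} can be improved.
\begin{itemize}[leftmargin=*,itemsep=2pt,topsep=2pt]
\item {\bf Sample complexity lower bounds:} If the input norm is not constant, least squares diverges on every system even with exponentially more samples than parameters. On finite-memory systems, no estimator avoids this exponential factor (Theorem~\ref{thm:lower}). This proves a separation between spherical and Gaussian inputs.
\item {\bf Gaussian inputs:} We find the exact exponential rate at which least squares reaches its asymptotic variance. We also locate the base of the sample complexity up to $O(1/p)$ (Theorem~\ref{thm:gauss}).
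\item {\bf Persistence of excitation:} Our main result (Theorem~\ref{thm:pe}) gives the exact excitation rate of each input distribution in closed form, together with the shape of the transition.
\item {\bf The role of hypercontractivity:} The best base that can replace $(3\vee\gamma)(p+1)$ lies between $1+\gamma(p+2)/3$ and $1+\gamma(p+1)/2$ (Corollary~\ref{cor:hyper}). However, $\gamma$ does not rank individual inputs correctly.
\end{itemize}
We fix the setting in \S\ref{sec:prelim} and state the estimation results in \S\ref{sec:learning}. The excitation theorem and the proof ideas are in \S\ref{sec:analysis}. We evaluate examples in \S\ref{sec:examples} and list open questions in \S\ref{sec:conclusion}. Proofs are in the appendices.

\medskip
\noindent{\bf Notations:} $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a linear map, and $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. Logarithms are natural, $a\vee b=\max\{a,b\}$, and $a_+=a\vee0$. We write $\Phi$ for the standard normal distribution function, $\chi^2_k$ for a chi-square variable or its law, and $\KL$ for the Kullback--Leibler divergence. Coordinates of $\R^{p+1}$ are numbered $0,\dots,p$, and $e_0=(1,0,\dots,0)$. We set $\tr V^{-1}=\infty$ if $V$ is singular. Unless stated otherwise, limits are taken as $L\to\infty$ with $p$ and the input distribution fixed.

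\section{Preliminaries}\label{sec:prelim}
\subsection{Problem Formulation}

We use the model and the estimator of \cite{SJFD}. Starting from $x_0=0$, the system evolves as
\begin{equation}\label{eq:sys}
x_{t+1}=\Big(A_0+\sum_{k=1}^p(u_t)_kA_k\Big)x_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+z_t,
\end{equation}
and we observe $(u_t,y_t)$ for $0\le t\le T$. The measurement noise is i.i.d.\ $\mathcal N(0,\sigma^2I)$ with $\sigma>0$, and is independent of the inputs and the process noise. Fix $1\le L\le T$, put $\ub_t=(1,u_t)\in\R^{p+1}$, and define the covariates
\[
\ut_t=\big(u_t,\ u_{t-1},\ \ub_{t-1}\otimes u_{t-2},\ \dots,\ \ub_{t-1}\otimes\dots\otimes\ub_{t-L+1}\otimes u_{t-L}\big)\in\R^d,
\]
where $d=(p+1)^L+p-1$. Unrolling \eqref{eq:sys} for $L$ steps writes $y_t$ as $G\ut_t$ plus noise and a truncation term. The matrix $G$ collects $D$ and the Markov-like parameters $CA_{i_1}\cdots A_{i_j}B$ with $0\le j<L$. The number of covariates, the design matrix and the least squares estimator (LSE) are
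\[
N=T-L+1,\qquad V=\sum_{t=L}^T\ut_t\ut_t^\top,\qquad \hat G=\Big(\sum_{t=L}^Ty_t\ut_t^\top\Big)V^\dagger .
\]
We say that the trajectory length has \emph{rate} $R>0$ if $L^{-1}\log N\to R$.

It is convenient to work with the full Kronecker products
\[
\phi_t=\ub_{t-1}\otimes\dots\otimes\ub_{t-L},\qquad \phi_t^+=\ub_t\otimes\phi_t,\qquad V_+=\sum_{t=L}^T\phi^+_t(\phi_t^+)^\top .
\]
Sort the monomials in $\phi_t$ by their oldest non-constant factor. This shows that $\ut_t$ consists of $u_t$ and all coordinates of $\phi_t$ except the constant one. In particular, $V$ is a principal submatrix of $V_+$ after reordering. We write $\ell=L+1$ for the number of factors of $\phi_t^+$.

Every row vector $G\in\R^{1\times d}$ comes from a system. Take $w_t=0$ and a state with $L$ blocks, updated by $x^{(1)}_{t+1}=u_t$ and $x^{(j+1)}_{t+1}=\ub_t\otimes x_t^{(j)}$, and let $[D\ \ C]=G$. With $u_t=0$ for $t<0$, this gives
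\begin{equation}\label{eq:finite}
y_t=G\ut_t+z_t\qquad\text{for all }t\ge0 .
\end{equation}
Any product of $L$ transition matrices vanishes, so the system is uniformly stable in the sense of \cite[Definition 1]{SJFD} on every bounded input set. Let $\mathcal S_L$ be the class of these \emph{finite-memory systems} with $\|G\|\le1$. On this class, when $V\succ0$, the mean squared error of the LSE given the inputs is exactly $\sigma^2\tr V^{-1}$.

\subsection{Input Choice \& Excitation Rates}

\begin{assumption}[Inputs]\label{ass:input}
The inputs are i.i.d.\ copies of a vector $u\in\R^p$ with $\E u=0$, $\E uu^\top=I$, and $\E\|u\|^{2+2s_0}<\infty$ for some $s_0>0$.
\end{assumption}
This assumption is in force throughout. It makes $\ub=(1,u)$, $\phi_t$, $\phi^+_t$ and $\ut_t$ isotropic for $t\ge L$, meaning that their second moment matrices are the identity.

\begin{definition}[Excitation rates]
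Let $Y=\log\|\ub\|^2$, $H=\E[Y\ub\ub^\top]$, and $\beta_s=\E[(\|\ub\|^2/(p+1))^s]$. Define
\[
\Gamma=\lmax(H),\qquad \bar\Gamma=\frac{\tr H}{p+1},\qquad \underline\Gamma=\log(p+1)-\inf_{0<s\le1}\log\beta_s .
\]
\end{definition}

\begin{lemma}\label{lem:order}
We have $\log(p+1)\le\underline\Gamma\le\bar\Gamma\le\Gamma$. If $\|u\|^2=p$ almost surely, all four numbers are equal. Otherwise, the first inequality is strict.
\end{lemma}

For a unit vector $a\in\R^{p+1}$, let $\PP_a$ be the probability measure with density $(a^\top\ub)^2$ relative to the law of $u$. Then $\E_aY=a^\top Ha$, so $\Gamma=\max_a\E_aY$. We denote by $\varsigma_-^2$ and $\varsigma_+^2$ the smallest and largest values of $\operatorname{Var}_a(Y)$ over unit vectors with $Ha=\Gamma a$.

\section{Limits on Learning the Markov-like Parameters}\label{sec:learning}

Counting parameters suggests a squared error of $\sigma^2d/N$ soon after $N$ exceeds $d$. Our first result shows that any fluctuation of the input norm makes this prediction wrong by an exponential factor.

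\begin{theorem}[Estimation lower bounds]\label{thm:lower}
Let $s\in(0,1]$ and $\delta\in(0,1)$, and set
\[
\mathcal E=\frac{\sigma^2}{8(p+1)}\left(\frac{\delta\,d}{2(T+1)\,\beta_s^L}\right)^{1/s},\qquad \delta'=\delta+2e^{-d/25}.
\]
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item For every system \eqref{eq:sys}, with probability at least $1-\delta'$, either $V$ is singular or $\|\hat G-G\|^2\ge\mathcal E$.
\item For every estimator $\check G$, there is a system in $\mathcal S_L$ on which $\|\check G-G\|^2\ge\min\{\mathcal E,1/16\}$ with probability at least $1-\delta'$.
\item Take $\delta=1/L$ and a trajectory of rate $R$. If $R<\underline\Gamma$, then $\mathcal E$ grows exponentially in $L$ for some $s$. If $R<\bar\Gamma$, then $\mathcal EN/d$ grows exponentially in $L$ for some $s$.
\end{enumerate}
\end{theorem}

Inputs of constant norm learn $\mathcal S_L$ at every rate above $\log(p+1)$, by Theorem~\ref{thm:pe} below. Theorem~\ref{thm:lower} and Lemma~\ref{lem:order} show that no other input satisfying Assumption~\ref{ass:input} does so. For Gaussian inputs, the rate $\bar\Gamma$ in part (iii) is exact, and $\underline\Gamma$ is nearly so.

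\begin{theorem}[Gaussian inputs]\label{thm:gauss}
Let $u\sim\mathcal N(0,I_p)$, and let the trajectory have rate $R$.
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item If $R>\bar\Gamma$, then $\frac Nd\tr V^{-1}\to1$ in probability. If $R<\bar\Gamma$, there is $c>0$ such that $\frac Nd\tr V^{-1}\ge e^{cL}$ with probability tending to one.
\item If $R>R_p:=\log(p+1)+\KL(\chi^2_{p+1}\|\chi_p^2)$, then $\tr V^{-1}\to0$ in probability. As $p\to\infty$, both $e^{\underline\Gamma}$ and $e^{R_p}$ equal $p+\frac54+O(1/p)$.
\end{enumerate}
\end{theorem}

Thus, for fixed $\sigma$ and a fixed accuracy below $1/4$, learning $\mathcal S_L$ takes $(p+\frac54+O(1/p))^L$ samples with Gaussian inputs, against $(p+1)^{L+o(L)}$ with spherical inputs.

\begin{remark}[Scope of the lower bounds]
Theorem~\ref{thm:lower}(i) applies to any fixed system, however stable and however small its state. Part (ii) uses systems whose state dimension and transient constant ($\kappa$ in \cite{SJFD}) grow with $L$. It does not constrain estimators that exploit bounds on these quantities. Theorem~\ref{thm:gauss} concerns the error due to measurement noise, which is the entire error on $\mathcal S_L$.
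\end{remark}

\section{Sample Complexity Analysis}\label{sec:analysis}

For a level $K$ close to $N$, we split the design as
\[
V_+=\underbrace{\sum_{t:\,\|\phi^+_t\|^2\le K}\phi^+_t(\phi^+_t)^\top}_{\text{Light covariates}}+\underbrace{\sum_{t:\,\|\phi^+_t\|^2>K}\phi^+_t(\phi^+_t)^\top}_{\text{Heavy covariates}},
\]
and let $\Sigma_K=\E[\phi^+_t(\phi^+_t)^\top\one\{\|\phi^+_t\|^2\le K\}]$. Discarding the heavy part and applying the matrix Chernoff inequality to the light part is a standard route to a lower bound of about $N\lmin(\Sigma_K)$ \cite{CDL,HD}. We show that this route is tight.

\subsection{Persistence of Excitation}

For $0<s\le s_0$, let $\Gamma_s=s^{-1}\log\lmax(\E[e^{sY}\ub\ub^\top])$. Jensen's inequality under $\PP_a$ gives $\Gamma_s\ge\Gamma$. Since $\E[e^{sY}\ub\ub^\top]=I+sH+O(s^2)$, we also have $\Gamma_s\to\Gamma$ as $s\to0$.

\begin{theorem}[Sharp persistence of excitation]\label{thm:pe}\leavevmode
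\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item For $s\in(0,s_0]$ and $\delta\in(0,1)$, we have $\PP(\lmin(V)\ge N/4)\ge1-\delta$ whenever
\[
N\ge32\cdot2^{1/s}(L+1)\,e^{(L+1)\Gamma_s}\log\big((L+1)d/\delta\big).
\]
\item At a rate $R>\Gamma$, we have $\lmin(V)/N\to1$ in probability. At a rate $R<\Gamma$, there is $c>0$ such that $\lmin(V)/N\le e^{-cL}$ with probability tending to one.
\item Suppose $\varsigma_->0$ and $\log N=L\Gamma+\tau\sqrt L+o(\sqrt L)$ for some $\tau\in\R$. Then, in probability,
\[
\frac{\lmin(V)}N\longrightarrow\Theta(\tau):=\min\big\{\Phi(\tau/\varsigma_-),\ \Phi(\tau/\varsigma_+)\big\}.
\]
\end{enumerate}
\end{theorem}

The condition $\varsigma_->0$ holds whenever $u$ has a density. For Gaussian inputs, $\Gamma$ and $\varsigma_\pm^2$ are the mean and the variance of $\log(1+\chi^2_{p+2})$, as we verify in \S\ref{sec:examples}. The true base is then $e^\Gamma=p+2+O(1/p)$, in place of the base $3(p+1)$ in \cite[Theorem 2]{SJFD}. We can also compare the two results under the hypotheses of that theorem.

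\begin{corollary}[Hypercontractive inputs]\label{cor:hyper}
Suppose $\E(e^\top u)^3=0$ and $\E(e^\top u)^4\le\gamma$ for all unit $e\in\R^p$. Then $e^\Gamma\le e^{\Gamma_1}\le1+\gamma(p+1)/2$. For each $\gamma\ge3p/(p+2)$, some bounded input with these properties has $e^\Gamma=1+\gamma(p+2)/3$.
\end{corollary}

The two bases agree for $p=1$ and always differ by a factor below $3/2$. A guarantee stated in terms of $\gamma$ must therefore grow like $\gamma^L$. For a particular input, however, $\gamma$ can mislead. A uniformly random signed coordinate vector of length $\sqrt p$ has $\gamma=p$, which exceeds the Gaussian value for $p\ge4$, yet its rate is the optimal $\log(p+1)$.

\subsection{Analysis of the Heavy Covariates}

Along a fixed direction $a^{\otimes L}$, the sample second moment is an importance sampling average. With independent samples, its threshold rate is $\E_a\log(a^\top\ub)^2$ \cite{CD}. For Gaussian inputs this is strictly less than $\Gamma$, so we let the direction depend on the data. A very small perturbation of $a^{\otimes L}$ turns out to remove the contribution of all heavy covariates at once.

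\begin{proposition}\label{prop:heavy}
Let $a\in\R^{p+1}$ be a unit vector and $K\ge N$. Set $\vartheta=\lmax(\E_a[\ub\ub^\top/\|\ub\|^2])$ and
\[
q=\PP_a^{\otimes L}(Y_1+\dots+Y_L\le\log K),\qquad \eta=2\sqrt{2LN/K}+2L\vartheta^{L/2}+|a_0|^L .
\]
There is a random vector $h\in\R^d$ with $\big\|\,\|h\|-1\big\|_{L^2}\le\eta$ and $\E[h^\top Vh]\le N(\sqrt q+\eta)^2$. Moreover, $\vartheta<1$ unless $\PP_a$ is a point mass.
\end{proposition}

\subsection{Analysis of the Light Covariates}

For product directions, the quadratic form of $\Sigma_K$ is given by the classical central limit theorem. The next result shows that the remaining directions are asymptotically no worse.

\begin{proposition}\label{prop:light}
If $\varsigma_->0$ and $\log K=\ell\Gamma+\tau\sqrt\ell+o(\sqrt\ell)$, then $\liminf\lmin(\Sigma_K)\ge\Theta(\tau)$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:pe}. Theorem~\ref{thm:gauss} needs one more ingredient, because at rates between $\bar\Gamma$ and $\Gamma$ some eigenvalues of $V/N$ are exponentially small. We control their reciprocals by keeping only the time windows in which the squared input norms resemble a sample from a chosen law $Q$.

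\begin{proposition}\label{prop:small}
Let $u\sim\mathcal N(0,I_p)$. Let $Q$ be the law of a positive variable $r$ with $\E_Q|\log r|<\infty$ and $I_Q:=\KL(Q\|\chi_p^2)<\infty$, and put
\[
\Psi(\zeta)=2\log(1+p\zeta)-\E_Q\log(1+r\zeta^2).
\]
Fix $c\ge0$, $\varepsilon>0$ and a rate $R>\log(p+1)+I_Q$. With probability tending to one, the reciprocals of the $\lfloor e^{-c\ell}(p+1)^\ell\rfloor$ smallest eigenvalues of $V_+$ sum to at most
\[
\frac1N\exp\Big(\ell\Big[I_Q+\varepsilon+\sup_{\zeta>0}\big\{\Psi(\zeta)-(c-|\log\zeta|)_+\big\}\Big]\Big).
\]
\end{proposition}
This proposition and Theorems~\ref{thm:lower} and~\ref{thm:gauss} are proved in Appendix~\ref{app:est}.

\section{Numerical Examples}\label{sec:examples}

Let $u$ be rotation invariant and $r=\|u\|^2$. Then $H$ is diagonal. Its first entry is $\E\log(1+r)$, and its other entries equal $\E[r\log(1+r)]/p$. The second number is the larger one, since $r$ and $\log(1+r)$ have nonnegative covariance. For Gaussian inputs and $a_0=0$, the law of $r$ under $\PP_a$ is $\chi^2_{p+2}$, which gives the formulas quoted after Theorem~\ref{thm:pe}.

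The table evaluates these expressions for $p=2$, the dimension used in the experiments of \cite{SJFD}. No simulation is involved. For the Gaussian, $\Gamma=1+b/2$ and $\bar\Gamma=2(1+b)/3$, where $b=e^{1/2}\int_{1/2}^\infty e^{-y}y^{-1}dy\approx0.9229$.

\begin{center}
\begin{tabular}{lcccc}
\toprule
Input ($p=2$) & $\gamma$ & Base in \cite[Thm.~2]{SJFD} & Exact base $e^\Gamma$ & $e^{\bar\Gamma}$\\
\midrule
Uniform on the circle of radius $\sqrt2$ & 1.5 & 9 & 3 & 3\\
Uniform on the disc of radius $2$ & 2 & 9 & 3.52 & 3.24\\
Gaussian & 3 & 9 & 4.31 & 3.60\\
Zero or radius $2$, equally likely & 3 & 9 & 5 & 3.82\\
\bottomrule
\end{tabular}
\end{center}

Gaussian inputs with $p=2$ therefore have three distinct transitions. Estimation on $\mathcal S_L$ becomes possible at a base between $3/\beta_{1/2}\approx3.14$ and $e^{R_2}\approx3.45$. The LSE reaches its asymptotic error at base $3.60$, and excitation holds from base $4.31$. On the circle, all three occur at base $3$.

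\section{Conclusion and Future Direction}\label{sec:conclusion}

We determined the excitation rate of a partially observed BLDS for every input satisfying Assumption~\ref{ass:input}. It equals the rate given by the parameter count exactly when the input norm is constant. Otherwise, the input causes an exponential loss in the estimation error as well.

Two questions remain open. First, for Gaussian inputs and fixed $p$, we only place the rate at which estimation becomes possible in $[\underline\Gamma,R_p]$. What is its exact value? Second, $\bar\Gamma$ is necessary for the LSE to reach its asymptotic variance under every input. For which inputs, other than Gaussian and constant-norm ones, is it sufficient?

\appendix
\section{Properties of the Excitation Rates}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
The variable $X=\|\ub\|^2/(p+1)$ has mean one. Hence $\beta_s\le1$ for $s\in(0,1)$, strictly unless $X$ is constant. The function $\log\beta_s$ is convex and vanishes at $s=1$, where its derivative is
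\begin{equation}\label{eq:derivative}
\E[X\log X]=\bar\Gamma-\log(p+1)\ge0 .
\end{equation}
So $-\log\beta_s\le(1-s)(\bar\Gamma-\log(p+1))$, which gives $\underline\Gamma\le\bar\Gamma$. The average eigenvalue $\bar\Gamma$ is at most $\Gamma$. If $X$ is constant, then $H=\log(p+1)I$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hyper}]
We may take $s_0=1$. For orthonormal $e,f\in\R^p$, apply $(x+y)^4+(x-y)^4\ge16x^2y^2$ with $x=e^\top u$ and $y=f^\top u$. Each fourth power has mean at most $4\gamma$, so $\E[x^2y^2]\le\gamma/2$. Completing $e$ to an orthonormal basis gives $\E[\|u\|^2uu^\top]\preceq\frac{\gamma(p+1)}2I$. Taking traces and using $\E\|u\|^4\ge p^2$ also gives $p\le\gamma(p+1)/2$. All third moments of $u$ vanish by polarization. Thus $\E[\|\ub\|^2\ub\ub^\top]$ is block diagonal, with blocks $1+p$ and $I+\E[\|u\|^2uu^\top]$, and the upper bound follows.

For the example, let $\pi=3p/(\gamma(p+2))\le1$. Let $u$ be uniform on the sphere of radius $\sqrt{p/\pi}$ with probability $\pi$, and zero otherwise. This input is symmetric and isotropic, and $\E(e^\top u)^4=3p/(\pi(p+2))=\gamma$. Moreover, $H=\log(1+p/\pi)\operatorname{diag}(\pi,1,\dots,1)$, and $p/\pi=\gamma(p+2)/3$.
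\end{proof}

\section{Proofs for the Excitation Threshold}\label{app:pe}

\subsection{Proof of Proposition~\ref{prop:heavy}}

The matrix defining $\vartheta$ is positive semidefinite with trace one. So $\vartheta=1$ only if $\ub$ lies on a fixed line through the origin, $\PP_a$-almost surely. Since $\ub$ has first coordinate one, $\PP_a$ is then a point mass.

Let $v=a^{\otimes L}$, and define
\[
\xi_t=\frac{v^\top\phi_t}{\|\phi_t\|^2}\,\one\{\|\phi_t\|^2>K\}\,\phi_t,\qquad g=v-\sum_{t=L}^T\xi_t .
\]
For each $t'\in\{L,\dots,T\}$, we have
\begin{equation}\label{eq:split}
g^\top\phi_{t'}=(v^\top\phi_{t'})\one\{\|\phi_{t'}\|^2\le K\}-\sum_{|t-t'|\ge L}\xi_t^\top\phi_{t'}-\sum_{0<|t-t'|<L}\xi_t^\top\phi_{t'} .
\end{equation}
Weighting by $(v^\top\phi_t)^2$ makes the $L$ inputs in $\phi_t$ i.i.d.\ with law $\PP_a$. Hence the first term has second moment $q$.

\medskip\noindent$\bullet$ {\bf Step 1) Distant covariates:} By isotropy,
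\[
0\preceq\E\big[\phi_t\phi_t^\top\|\phi_t\|^{-2}\one\{\|\phi_t\|^2>K\}\big]\preceq I/K .
\]
Therefore $\|\E\xi_t\|\le1/K$ and $\E\|\xi_t\|^2\le1/K$. Two of the $\xi_t$ are independent when their indices differ by at least $L$. Separating the mean from the variance, we get for every deterministic index set $\mathcal T$ that
\begin{equation}\label{eq:xi}
\E\Big\|\sum_{t\in\mathcal T}\xi_t\Big\|^2\le\frac{N^2}{K^2}+\frac{(2L-1)N}K\le\frac{2LN}K .
\end{equation}
The vector $\phi_{t'}$ is isotropic and independent of $\sum_{|t-t'|\ge L}\xi_t$. So the second term of \eqref{eq:split} has $L^2$ norm at most $\sqrt{2LN/K}$.

\medskip\noindent$\bullet$ {\bf Step 2) Overlapping covariates:} Let $k=|t-t'|\in\{1,\dots,L-1\}$. Set $b_i=\ub_{t-i}$ if $t'<t$, and $b_i=\ub_{t-L-1+i}$ if $t'>t$. In both cases, $b_1,\dots,b_L$ are the factors of $\phi_t$, and $\phi_t^\top\phi_{t'}=\prod_{i=1}^Lb_i^\top b_{i+k}$. Each of $b_{L+1},\dots,b_{L+k}$ appears exactly once in this product. Integrating them out, and writing $\hat b_i=b_i/\|b_i\|$, gives
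\[
\frac{\E[(\phi_t^\top\phi_{t'})^2\mid b_1,\dots,b_L]}{\|\phi_t\|^4}
=\frac{\prod_{i=1}^{L-k}(b_i^\top b_{i+k})^2\prod_{i=L-k+1}^L\|b_i\|^2}{\prod_{i=1}^L\|b_i\|^4}
=\prod_{j=1}^k(e_0^\top\hat b_j)^2\prod_{j=k+1}^L(\hat b_{j-k}^\top\hat b_j)^2 ,
\]
where we used $e_0^\top\hat b_j=1/\|b_j\|$. Dropping the indicator in $\xi_t$, we see that $\E(\xi_t^\top\phi_{t'})^2$ is at most the mean of the last product under $\PP_a^{\otimes L}$. Its $j$-th factor is the squared inner product of $\hat b_j$ with a unit vector determined by $b_1,\dots,b_{j-1}$. Integrating $b_L,b_{L-1},\dots,b_1$ in turn therefore gives $\E(\xi_t^\top\phi_{t'})^2\le\vartheta^L$. So the third term of \eqref{eq:split} has $L^2$ norm at most $2L\vartheta^{L/2}$.

\medskip\noindent$\bullet$ {\bf Step 3) Removing the constant coordinate:} Let $g_0$ be the entry of $g$ that multiplies the constant coordinate of $\phi_t$. By \eqref{eq:xi}, $\|g_0\|_{L^2}\le|a_0|^L+\sqrt{2LN/K}$. Form $h\in\R^d$ by deleting $g_0$ and placing zeros on the block $u_t$. Then $h^\top\ut_{t'}=g^\top\phi_{t'}-g_0$ has $L^2$ norm at most $\sqrt q+\eta$. Squaring and summing over $t'$ bounds $\E[h^\top Vh]$. Finally, $|\,\|h\|-1|\le\|g-v\|+|g_0|$, which has $L^2$ norm at most $\eta$. \qed

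\subsection{Proof of Proposition~\ref{prop:light}}

Since $\Sigma_K$ is monotone in $K$ and $\Theta$ is continuous, we may assume $\log K=\ell\Gamma+\tau\sqrt\ell$. Fix $t$. Let $S=\log\|\phi_t^+\|^2$, a sum of $\ell$ independent copies of $Y$, and let $Z=(S-\ell\Gamma)/\sqrt\ell$. The map $Jv=v^\top\phi_t^+$ is an isometry from $(\R^{p+1})^{\otimes\ell}$ into $L^2$. For a unit vector $v$, let $\PP_v$ be the probability measure with density $(Jv)^2$. Then
\[
1-v^\top\Sigma_Kv=\PP_v(Z>\tau)=\|\one\{Z>\tau\}Jv\|_{L^2}^2 .
\]
We must bound this by $1-\Theta(\tau)+o(1)$ uniformly in $v$. For a matrix $M$ on $\R^{p+1}$, let $M^{(i)}$ act as $M$ on the $i$-th factor and as the identity on the others. Put $\mathcal H=\sum_iH^{(i)}\succeq0$ and $W=\E[Y^2\ub\ub^\top]-H^2$.

\medskip\noindent$\bullet$ {\bf Step 1) Reduction to the top of the spectrum of $\mathcal H$:} View $S$ as a multiplication operator. Independence and isotropy give $J^*SJ=\mathcal H$ and $J^*S^2J=\mathcal H^2+\sum_iW^{(i)}$. Hence
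\[
\|SJv-J\mathcal Hv\|^2_{L^2}=\sum_iv^\top W^{(i)}v\le\ell\|W\|\|v\|^2 .
\]
We now use the argument of Davis and Kahan \cite{DK}. Let $0\le\alpha<\alpha'$, let $\mathcal P_\alpha$ be the spectral projector of $\mathcal H$ onto $[0,\alpha]$, and put $X=\one\{S>\alpha'\}J\mathcal P_\alpha$. We have
\[
SX=X\mathcal H\mathcal P_\alpha+\one\{S>\alpha'\}(SJ-J\mathcal H)\mathcal P_\alpha .
\]
Thus $\alpha'\|X\|\le\|SX\|\le\alpha\|X\|+\sqrt{\ell\|W\|}$, that is,
\begin{equation}\label{eq:dk}
\|\one\{S>\alpha'\}J\mathcal P_\alpha\|\le\frac{\sqrt{\ell\|W\|}}{\alpha'-\alpha}.
\end{equation}
For $\alpha=\ell\Gamma$ we have $\mathcal P_\alpha=I$, so
\begin{equation}\label{eq:tight}
\PP_v(Z>x)\le\|W\|/x^2\qquad\text{for all unit }v\text{ and all }x>0 .
\end{equation}
Next take $\alpha=\ell\Gamma-\ell^{3/4}$ and $\alpha'=\log K$. By \eqref{eq:dk}, the component $\mathcal P_\alpha v$ contributes $O(\ell^{-1/4})$ to $\|\one\{Z>\tau\}Jv\|_{L^2}$. It therefore suffices to treat unit vectors with $\mathcal P_\alpha v=0$. Let $\Pi$ project onto the top eigenspace of $H$, and choose $\omega>0$ with $\Gamma I-H\succeq\omega(I-\Pi)$. For such vectors,
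\begin{equation}\label{eq:few}
\sum_i\|(I-\Pi)^{(i)}v\|^2\le\omega^{-1}v^\top(\ell\Gamma I-\mathcal H)v\le\ell^{3/4}/\omega .
\end{equation}

\medskip\noindent$\bullet$ {\bf Step 2) Comparison with a Gaussian mixture:} If $a$ is a unit vector with $Ha=\Gamma a$, then $a^\top Wa=\operatorname{Var}_a(Y)$. So $W'=\Pi W\Pi+\varsigma_-^2(I-\Pi)$ has spectrum in $[\varsigma_-^2,\varsigma_+^2]$, and it commutes with $H$. Fix $\theta\in\R$ and define
\[
M_1=\E\big[e^{\mathrm i\theta(Y-\Gamma)/\sqrt\ell}\,\ub\ub^\top\big],\qquad M_2=\exp\Big(\frac{\mathrm i\theta(H-\Gamma I)}{\sqrt\ell}-\frac{\theta^2W'}{2\ell}\Big).
\]
Both are contractions on $\mathbb C^{p+1}$, the first by Cauchy--Schwarz and isotropy. The characteristic function of $Z$ under $\PP_v$ is $v^\top M_1^{\otimes\ell}v$. Expand $v$ in products of common eigenvectors of $H$ and $W'$. This shows that $v^\top M_2^{\otimes\ell}v$ is the characteristic function of a mixture $Z'$ of Gaussians with nonpositive means and with variances in $[\varsigma_-^2,\varsigma_+^2]$. In particular, $\PP(Z'>x)\le1-\Theta(x)$ for all $x$.

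We have $\E[(Y-\Gamma)^2\ub\ub^\top]=(H-\Gamma I)^2+W$ and $\E[Y^3\|\ub\|^2]<\infty$. Taylor expansion then gives
\[
M_1-M_2=-\frac{\theta^2}{2\ell}\Delta+O(\ell^{-3/2}),\qquad\Delta=W-W' .
\]
Since $\Pi\Delta\Pi=0$, we can write $\Delta=(I-\Pi)\Delta+\Pi\Delta(I-\Pi)$. Substitute this in the telescoping identity
\[
M_1^{\otimes\ell}-M_2^{\otimes\ell}=\sum_{i=1}^\ell M_1^{\otimes(i-1)}\otimes(M_1-M_2)\otimes M_2^{\otimes(\ell-i)} .
\]
By Cauchy--Schwarz and \eqref{eq:few}, uniformly over our vectors $v$,
\[
|v^\top(M_1^{\otimes\ell}-M_2^{\otimes\ell})v|\le\frac{\theta^2\|\Delta\|}\ell\sum_i\|(I-\Pi)^{(i)}v\|+O(\ell^{-1/2})=O(\ell^{-1/8}).
\]

\medskip\noindent$\bullet$ {\bf Step 3) Finalizing the proof:} Fix $\varepsilon>0$ and $x>|\tau|$. Choose a smooth compactly supported $f$ with $\one_{(\tau,x]}\le f\le\one_{(\tau-\varepsilon,\infty)}$. Fourier inversion and dominated convergence give $\E_vf(Z)-\E f(Z')\to0$, uniformly over our vectors $v$. Together with \eqref{eq:tight}, this yields
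\[
\PP_v(Z>\tau)\le1-\Theta(\tau-\varepsilon)+\|W\|/x^2+o(1).
\]
Let $\ell\to\infty$, and then $x\to\infty$ and $\varepsilon\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:pe}}

\noindent$\bullet$ {\bf Step 1) Lower bounds on $\lmin(V)$:} We use $\one\{\|\phi_t^+\|^2>K\}\le K^{-s}\|\phi_t^+\|^{2s}$ and independence of the factors to get
\begin{equation}\label{eq:sigma}
I-\Sigma_K\preceq K^{-s}\big(\E[e^{sY}\ub\ub^\top]\big)^{\otimes\ell}\preceq K^{-s}e^{s\ell\Gamma_s}I .
\end{equation}
Apply Lemma~\ref{lem:chernoff} to $X_t=\ut_t\ut_t^\top\one\{\|\phi_t^+\|^2\le K\}$, whose mean is a principal submatrix of $\Sigma_K$. For $0<\mu\le\lmin(\Sigma_K)$ and $\varepsilon\in(0,1)$, we obtain
\begin{equation}\label{eq:pe}
\PP\big(\lmin(V)<(1-\varepsilon)\mu N\big)\le\ell d\exp\big(-\varepsilon^2\mu\lfloor N/\ell\rfloor/(2K)\big).
\end{equation}
For part (i), take $K=2^{1/s}e^{\ell\Gamma_s}$ and $\mu=\varepsilon=1/2$, and use $\lfloor N/\ell\rfloor\ge N/(2\ell)$.

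For the other parts, take $K=N/L^3$. The right side of \eqref{eq:pe} then tends to zero for fixed $\varepsilon$ and $\mu$. If $R>\Gamma$, choose $s$ with $\Gamma_s<R$, so that $\lmin(\Sigma_K)\to1$ by \eqref{eq:sigma}. The first diagonal entry of $V/N$ tends to one by the law of large numbers, and the first claim of (ii) follows. In the setting of (iii), Proposition~\ref{prop:light} gives
\begin{equation}\label{eq:half}
\PP\big(\lmin(V)/N<\Theta(\tau)-\varepsilon\big)\to0\qquad\text{for all }\varepsilon>0 .
\end{equation}

\medskip\noindent$\bullet$ {\bf Step 2) Rates below $\Gamma$:} If $Y$ is not constant, then $e_0^\top He_0=\E Y<\log(p+1)\le\Gamma$. In that case every unit top eigenvector $a$ of $H$ has $|a_0|<1$. If $Y$ is constant, every vector is a top eigenvector. So we can always fix a unit vector with $Ha=\Gamma a$ and $|a_0|<1$.

Suppose $\PP_a$ is not a point mass. Apply Proposition~\ref{prop:heavy} with $K=e^{L(R+\Gamma)/2}$. Then $\eta$ is exponentially small. So is $q$, by Chernoff's bound, because $Y\ge0$ and $\E_aY=\Gamma>(R+\Gamma)/2$. Markov's inequality and $\lmin(V)\|h\|^2\le h^\top Vh$ give the second claim of (ii).

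Suppose instead that $\PP_a$ is a point mass at $u_*$, and let $\pi=\PP(u=u_*)$. Then $a^\top\ub=0$ almost surely on $\{u\ne u_*\}$, so $a=\E[\ub\ub^\top]a=\pi(a^\top\ub_*)\ub_*$. Taking the inner product with $\ub_*$ gives $\pi=\|\ub_*\|^{-2}=e^{-\Gamma}$. Hence, with probability at least $1-Ne^{-L\Gamma}$, the vector $a^{\otimes L}$ is orthogonal to every $\phi_t$. On this event, deleting its constant coordinate gives $\lmin(V)/N\le a_0^{2L}/(1-a_0^{2L})$. This completes (ii).

\medskip\noindent$\bullet$ {\bf Step 3) The critical window:} Choose a unit top eigenvector $a$ with $\Phi(\tau/\sqrt{\operatorname{Var}_a(Y)})=\Theta(\tau)$. Since $\varsigma_->0$, the variable $Y$ is not constant and $\PP_a$ is not a point mass. Apply Proposition~\ref{prop:heavy} with $K=NL^2$. Then $\eta\to0$, and $q\to\Theta(\tau)$ by the central limit theorem. The variable $h^\top Vh/N$ has mean at most $\Theta(\tau)+o(1)$. It is also at least $\|h\|^2\lmin(V)/N$, where $\|h\|\to1$ in probability. By \eqref{eq:half} and Lemma~\ref{lem:onesided}, $h^\top Vh/N\to\Theta(\tau)$ in probability. The same inequality and \eqref{eq:half} now give (iii). \qed

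\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:gauss}}\label{app:est}

\subsection{Proof of Theorem~\ref{thm:lower}}

\noindent$\bullet$ {\bf Step 1) Half of the eigenvalues are small:} Let $V'=\sum_{t=0}^T\ut_t\ut_t^\top\succeq V$, with $u_t=0$ for $t<0$. It has the same nonzero eigenvalues as the Gram matrix $\Omega=(\ut_t^\top\ut_{t'})_{t,t'}$. Concavity of $x^s$ gives $(\Omega^s)_{tt}\le(\Omega_{tt})^s$, and so $\tr(V')^s\le\sum_t\|\ut_t\|^{2s}$. Using $\|\ut_t\|\le\|\phi_t^+\|$, $\|\ub\|\ge1$, $(p+1)^L\le d$ and $\beta_s\le1$, we get
\[
\E\tr(V')^s\le(T+1)\big(\E\|\ub\|^{2s}\big)^{L+1}\le(T+1)\big((p+1)d\big)^s\beta_s^L=\frac{\delta d}2\lambda_*^s,\qquad\lambda_*:=\frac{\sigma^2d}{8\mathcal E}.
\]
By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:median}
\text{at least $d/2$ eigenvalues of $V'$, and hence of $V$, are at most $\lambda_*$.}
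\end{equation}

\medskip\noindent$\bullet$ {\bf Step 2) Least squares:} Condition on the inputs and the process noise, and suppose that \eqref{eq:median} holds and $V\succ0$. The first row of $\hat G-G$ is Gaussian with covariance $\sigma^2V^{-1}$. Lemma~\ref{lem:ball} with $\nu=\sigma^2/\lambda_*$ gives (i).

\medskip\noindent$\bullet$ {\bf Step 3) Arbitrary estimators:} We use a Gaussian prior, as is standard (see, e.g., \cite{Mourtada}). Draw $G\sim\mathcal N(0,I/(2d))$ in \eqref{eq:finite}. Given the data, $G$ is Gaussian with covariance $(2dI+V'/\sigma^2)^{-1}$. On the event \eqref{eq:median}, Lemma~\ref{lem:ball} applies to $G-\check G$ with $\nu=(2d+\lambda_*/\sigma^2)^{-1}$, and $\nu d/4\ge\min\{1/16,\mathcal E\}$. Also, $\PP(\|G\|>1)=\PP(\chi_d^2>2d)\le(2/e)^{d/2}\le e^{-d/25}$. So with probability at least $1-\delta'$, we have both $\|G\|\le1$ and $\|\check G-G\|^2\ge\min\{1/16,\mathcal E\}$. Some fixed $G$ in the unit ball attains at least this probability, which gives (ii).

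\medskip\noindent$\bullet$ {\bf Step 4) Rates:} We have $L^{-1}\log\mathcal E\to(\log(p+1)-\log\beta_s-R)/s$, which is positive for some $s$ if $R<\underline\Gamma$. Similarly,
\[
\frac1L\log\frac{\mathcal EN}d\to\frac{(1-s)(\log(p+1)-R)-\log\beta_s}s .
\]
By \eqref{eq:derivative}, this limit is $(1-s)(\bar\Gamma-R)+o(1-s)$ as $s\uparrow1$. This gives (iii). \qed

\subsection{Proof of Proposition~\ref{prop:small}}

Let $r_1,\dots,r_\ell$ be the squared norms of the inputs in $\phi_t^+$, and let $F(\zeta)=\E_Q\log(1+r\zeta^2)$. Fix $\epsilon\in(0,\varepsilon/3)$ with $\log(p+1)+I_Q+3\epsilon<R$. Let $\mathcal C_t$ be the event
\[
\sup_{\zeta>0}\Big|\frac1\ell\sum_i\log(1+r_i\zeta^2)-F(\zeta)\Big|\le\epsilon,\qquad\frac1\ell\sum_i\log\frac{dQ}{d\chi^2_p}(r_i)\le I_Q+\epsilon .
\]
The function $\log\frac{1+r\zeta^2}{1+\zeta^2}$ is continuous in $\zeta\in[0,\infty]$ and is bounded in absolute value by $|\log r|$. So the uniform law of large numbers gives $Q^{\otimes\ell}(\mathcal C_t)\to1$. Changing measure, we get $\PP(\mathcal C_t)\ge\frac12e^{-\ell(I_Q+\epsilon)}$ for large $\ell$.

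\medskip\noindent$\bullet$ {\bf Step 1) Energy at each degree:} The vector $\phi_t^+$ has $n_k=\binom\ell kp^k$ coordinates of degree $k$. Their squares sum to the elementary symmetric polynomial $\mathsf e_k=\mathsf e_k(r_1,\dots,r_\ell)$. Let $\Lambda_k=\inf_{\zeta>0}\zeta^{-2k}e^{\ell F(\zeta)}$. On $\mathcal C_t$ we have the following estimate, of the type in \cite{HS}:
\begin{equation}\label{eq:ek}
\frac{e^{-\epsilon\ell}\Lambda_k}{\ell+1}\le\mathsf e_k\le e^{\epsilon\ell}\Lambda_k,\qquad0\le k\le\ell .
\end{equation}
Indeed, $\mathsf e_k\zeta^{2k}/\prod_i(1+r_i\zeta^2)$ is the probability of $k$ successes in independent trials with success probabilities $r_i\zeta^2/(1+r_i\zeta^2)$. It is at most one for every $\zeta$, which gives the upper bound. For $0<k<\ell$, choose $\zeta$ so that the mean number of successes is $k$. By Darroch's theorem \cite{Darroch}, an integer mean of a sum of independent Bernoulli variables is a mode. The probability is then at least $1/(\ell+1)$, which gives the lower bound. For $k=0$ and $k=\ell$, let $\zeta\to0$ and $\zeta\to\infty$, respectively.

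\medskip\noindent$\bullet$ {\bf Step 2) A diagonal lower bound on $V_+$:} Let $M=\E[\phi_t^+(\phi_t^+)^\top\one_{\mathcal C_t}]$. The input law and $\mathcal C_t$ are invariant under signed permutations of the coordinates of each input, and under permutations of the $\ell$ inputs. Hence $M$ is diagonal, with entry $\mu_k=\E[\mathsf e_k\one_{\mathcal C_t}]/n_k$ on each coordinate of degree $k$. By \eqref{eq:ek},
\begin{equation}\label{eq:mu}
\frac1{\mu_k}\le2(\ell+1)e^{\ell(I_Q+2\epsilon)}\frac{n_k}{\Lambda_k}.
\end{equation}
On $\mathcal C_t$, it follows that
\[
\|M^{-1/2}\phi_t^+\|^2=\sum_k\frac{\mathsf e_k}{\mu_k}\le2(\ell+1)e^{\ell(I_Q+3\epsilon)}(p+1)^\ell ,
\]
which is exponentially smaller than $N$. Apply Lemma~\ref{lem:chernoff} to $M^{-1/2}\phi_t^+(\phi_t^+)^\top M^{-1/2}\one_{\mathcal C_t}$, whose mean is $I$. We get $V_+\succeq NM/2$ with probability tending to one.

\medskip\noindent$\bullet$ {\bf Step 3) Summing the reciprocals:} Let $j=\lfloor e^{-c\ell}(p+1)^\ell\rfloor$. By monotonicity of eigenvalues, the sum in question is at most $\frac2N\sum_k\min\{n_k,j\}/\mu_k$. For every $\zeta>0$, we have
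\[
n_k\zeta^k\le(1+p\zeta)^\ell,\qquad(p+1)^\ell\zeta^k\le e^{\ell|\log\zeta|}(1+p\zeta)^\ell .
\]
The second inequality uses $1+p\zeta\ge(p+1)\min\{1,\zeta\}$. Consequently,
\[
\frac{\min\{n_k,j\}\,n_k}{\Lambda_k}=\sup_{\zeta>0}\min\{n_k,j\}\zeta^k\cdot n_k\zeta^ke^{-\ell F(\zeta)}\le\sup_{\zeta>0}e^{\ell[\Psi(\zeta)-(c-|\log\zeta|)_+]} .
\]
Insert this in \eqref{eq:mu}, sum over $k$, and absorb the factor $4(\ell+1)^2$ into $e^{\epsilon\ell}$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

The sharpness of $\bar\Gamma$ rests on the following property of the chi-square law.

\begin{lemma}\label{lem:unimodal}
Let $Q_*$ have density $(1+r)/(p+1)$ relative to $\chi_p^2$. For $Q=Q_*$, the function $\Psi$ is strictly increasing on $(0,1]$ and strictly decreasing on $[1,\infty)$.
\end{lemma}
\begin{proof}
Let $r\sim\chi_p^2$. Differentiating gives
\[
\frac\zeta2\Psi'(\zeta)=\frac1{p+1}\E\frac{1+r}{1+r\zeta^2}-\frac1{1+p\zeta}=\frac{1-\zeta}{p+1}\Big[(1+\zeta)\,\E\frac r{1+r\zeta^2}-\frac p{1+p\zeta}\Big].
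\]
So it suffices to prove, for each $\zeta>0$, either of the equivalent inequalities
\begin{equation}\label{eq:two}
\E\frac r{1+r\zeta^2}>\frac p{(1+\zeta)(1+p\zeta)},\qquad\quad\E\frac\zeta{1+r\zeta^2}<\frac\zeta{1+\zeta}\Big(1+\frac\zeta{1+p\zeta}\Big).
\end{equation}

\emph{Case $\zeta<(p+1)/2$.} By Cauchy--Schwarz, the first expectation is at least $(\E r)^2/\E[r(1+r\zeta^2)]=p/(1+(p+2)\zeta^2)$. In this range, $1+(p+2)\zeta^2<(1+\zeta)(1+p\zeta)$.

\emph{Case $p\ge2$ and $\zeta\ge(p+1)/2$.} The second expectation is at most $\frac12\E r^{-1/2}\le\frac12\E(\chi_2^2)^{-1/2}=\sqrt{\pi/8}<0.63$. The right side of the second inequality increases with $\zeta$. It is at least $2/3$ if $p\ge3$, and at least $33/40$ if $p=2$.

\emph{Case $p=1$.} Put $x=1/\zeta$. By a standard Gaussian integral, the second expectation equals the Mills ratio $e^{x^2/2}\int_x^\infty e^{-y^2/2}dy$. The right side equals $f(x)=(x+2)/(x+1)^2$. We have
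\[
-\big(f(y)e^{-y^2/2}\big)'=\Big(1+\frac2{(y+1)^3}\Big)e^{-y^2/2}>e^{-y^2/2},
\]
and integrating over $(x,\infty)$ gives \eqref{eq:two}.
\end{proof}

\noindent$\bullet$ {\bf Part (i):} Suppose $R<\bar\Gamma$. On the event \eqref{eq:median}, we have $\tr V^{-1}\ge d/(2\lambda_*)=4\mathcal E/\sigma^2$. The claim follows from Theorem~\ref{thm:lower}(iii).

Suppose $R>\bar\Gamma$, and let $K=e^{\ell(R+\bar\Gamma)/2}$. Under $Q_*$, the variable $\log(1+r)$ has mean $\bar\Gamma$ and finite exponential moments. Chernoff's bound gives $c>0$ such that
\[
\tr(I-\Sigma_K)=(p+1)^\ell\,Q_*^{\otimes\ell}\Big(\sum_i\log(1+r_i)>\log K\Big)\le e^{-2c\ell}(p+1)^\ell .
\]
Hence at most $j=\lfloor e^{-c\ell}(p+1)^\ell\rfloor$ eigenvalues of $\Sigma_K$ are below $1-e^{-c\ell}$. Apply Lemma~\ref{lem:chernoff} to the light covariates, projected onto the span of the remaining eigenvectors. Fix $\varepsilon\in(0,1)$. By the Courant--Fischer theorem, with probability tending to one, all eigenvalues of $V_+$ except the $j$ smallest are at least $(1-\varepsilon)N$.

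For the $j$ smallest, use Proposition~\ref{prop:small} with $Q=Q_*$. Here $I_Q=\bar\Gamma-\log(p+1)$, so its rate condition is exactly $R>\bar\Gamma$. Also, $\Psi(1)=2\log(p+1)-\bar\Gamma$, so $I_Q+\Psi(1)=\log(p+1)$. The supremum in the proposition is strictly less than $\Psi(1)$. Indeed, for $|\log\zeta|\le c/2$ the penalty is at least $c/2$, and otherwise $\Psi(\zeta)\le\Psi(e^{c/2})\vee\Psi(e^{-c/2})<\Psi(1)$ by Lemma~\ref{lem:unimodal}. So these $j$ reciprocals sum to $o(d/N)$ with probability tending to one.

By interlacing, the $i$-th smallest eigenvalue of $V$ is at least that of $V_+$. Therefore $\frac Nd\tr V^{-1}\le(1-\varepsilon)^{-1}+o(1)$ with probability tending to one. For the reverse bound, Cauchy--Schwarz gives
\[
\frac{\tr V}{Nd}\cdot\frac{N\tr V^{-1}}d\ge1 .
\]
The first factor has mean one, so it tends to one by Lemma~\ref{lem:onesided}. Hence so does the second.

\medskip\noindent$\bullet$ {\bf Part (ii):} Take $Q=\chi^2_{p+1}$, which has density $\sqrt r/\E\|u\|$ relative to $\chi_p^2$. The digamma function satisfies $\log x<\psi(x+\frac12)=\log x+O(x^{-2})$. Thus $\E_Q\log r=\log2+\psi(\frac{p+1}2)>\log p$. The function $y\mapsto\log(1+\zeta^2e^y)$ is convex and increasing, so Jensen's inequality and then Cauchy--Schwarz give
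\[
\Psi(\zeta)\le\log\frac{(1+p\zeta)^2}{1+p\zeta^2}\le\log(p+1).
\]
For $R>R_p$, Proposition~\ref{prop:small} with $c=0$ and small $\varepsilon$ now gives $\tr V^{-1}\le\tr V_+^{-1}\to0$ in probability. Comparing with Theorem~\ref{thm:lower} shows that $\underline\Gamma\le R_p$. Therefore
\[
\frac{p+1}{\beta_{1/2}}\le e^{\underline\Gamma}\le e^{R_p}=(p+1)\frac{\exp(\frac12\E_Q\log r)}{\E\|u\|}.
\]
Expanding the square root around the mean shows that $\beta_{1/2}$ and $\E\|u\|/\sqrt p$ both equal $1-\frac1{4p}+O(p^{-2})$. Since $\E_Q\log r=\log p+O(p^{-2})$, both ends of the display equal $p+\frac54+O(1/p)$. \qed

\section{Auxiliary Lemmas \& Concentration Tools}

\begin{lemma}[Matrix Chernoff with blocking]\label{lem:chernoff}
Let $X_t$ be a fixed function of $(u_t,\dots,u_{t-L})$ with values in the positive semidefinite $k\times k$ matrices. Suppose $\|X_t\|\le K$ and $\E X_t\succeq\mu I$ with $\mu>0$. Then, for $\varepsilon\in(0,1)$,
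\[
\PP\Big(\lmin\Big(\sum_{t=L}^TX_t\Big)<(1-\varepsilon)\mu N\Big)\le\ell k\exp\Big(-\frac{\varepsilon^2\mu\lfloor N/\ell\rfloor}{2K}\Big).
\]
\end{lemma}
\begin{proof}
For $n$ independent copies of $X_t$, the smallest eigenvalue of the sum is below $(1-\varepsilon)\mu n$ with probability at most $ke^{-\varepsilon^2\mu n/(2K)}$ \cite[Theorem 1.1]{Tropp}. As in \cite{SJFD}, split the indices into residue classes modulo $\ell$. Each class has at least $\lfloor N/\ell\rfloor$ terms, and they are independent. Take a union bound over the classes and add the resulting matrix inequalities.
\end{proof}

\begin{lemma}\label{lem:ball}
Let $X\in\R^d$ be Gaussian with arbitrary mean, and suppose its covariance has $k\ge d/2$ eigenvalues that are at least $\nu>0$. Then $\PP(\|X\|^2\le\nu d/4)\le e^{-d/25}$.
\end{lemma}
\begin{proof}
By Anderson's inequality \cite{Anderson}, centering a Gaussian vector cannot decrease the probability of a symmetric convex set. The probability is therefore at most $\PP(\chi_k^2\le k/2)\le(\sqrt e/2)^{k/2}\le e^{-d/25}$.
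\end{proof}

\begin{lemma}\label{lem:onesided}
Let $X_L\ge0$ satisfy $\limsup\E X_L\le x$, and suppose $\PP(X_L<x-\varepsilon)\to0$ for all $\varepsilon>0$. Then $X_L\to x$ in probability.
\end{lemma}
\begin{proof}
Bounded convergence gives $\E(x-X_L)_+\to0$. Hence $\E|X_L-x|=\E X_L-x+2\E(x-X_L)_+\to0$.
\end{proof}

\end{document}
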